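\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ARL}{\mathcal{A}_{RL}}
\newcommand{\ASAT}{\mathcal{A}_{SAT}}
\newcommand{\sat}{\textsc{3-Sat}}
\newcommand{\lrl}{\textsc{Linear-3-RL}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}
\DeclareMathOperator{\Ber}{Ber}

\title{A Short Proof of Exponential Hardness of Reinforcement Learning\\ with Linear Function Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much time does it take to find a good policy when the optimal value functions are linear in $d$ known features? Kane, Liu, Lovett, Mahajan, Szepesv\'ari and Weisz showed that, under the Randomized Exponential Time Hypothesis, time $\exp(\tilde O(\min(d^{1/4},H^{1/4})))$ is not enough at horizon $H$, even with three actions and deterministic transitions. Their proof uses a PCP theorem of near-linear size, a reduction to formulas in which each variable occurs a bounded number of times, and estimates on products of Taylor polynomials.

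We give a short proof that needs none of these. We reduce directly from \sat{}, take the reward to be a weighted sum of squares, and find the optimal value function by checking a single step of the game. The resulting lower bound is also stronger: it is $\exp(\Omega(\min(\sqrt d,\sqrt H)))$. In particular, the lower bound $\exp(\Omega(\sqrt H))$ holds with $d=H$, which answers a question of the same authors.
\end{abstract}

\section{Introduction}

Reinforcement learning (RL) in a large state space is feasible only if the environment has some structure. A weak and much studied assumption is that the optimal value functions $Q^*$ and $V^*$ are linear in $d$ known features. When the number of actions is constant, this makes it possible to learn a good policy from a number of samples polynomial in $d$ and the horizon $H$ \cite{bilinear,tensorplan,WSG}.

The running time cannot be made polynomial as well. Kane, Liu, Lovett and Mahajan \cite{KLLM} proved this assuming $\mathrm{NP}\ne\mathrm{RP}$, and obtained a quasi-polynomial lower bound from the Randomized Exponential Time Hypothesis (rETH). Together with Szepesv\'ari and Weisz \cite{KLLMSW}, they then raised the bound to an exponential one.

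To our knowledge, the proof in \cite{KLLMSW} is the only earlier proof of the exponential bound. It first converts \sat{} into a gap problem with bounded occurrences, using a near-linear PCP \cite{MR} and a reduction from \cite{PY}. It then embeds the gap problem in a game whose reward is a product of Taylor polynomials, with a different polynomial for each round. Finally, it shows that greedy play is optimal by controlling the Taylor errors and comparing entire trajectories. We show that, after two changes to the game, all of this can be replaced by an elementary calculation.

\section{Our Contributions}

We give a self-contained proof of both lower bounds of \cite{KLLMSW}, with better parameters. We begin by recalling their model.

\subsection{Preliminaries}

\paragraph{Markov Decision Process (MDP).}
An MDP with deterministic transitions has finite sets of states and actions, a start state $s_0$ and an end state $\bot$. Action $a$ in state $s$ leads to the state $P(s,a)$ and yields a reward drawn from a distribution $R(s,a)$ on $[0,1]$. The MDP has horizon $H$ if every trajectory reaches $\bot$ within $H$ steps and no other state is reachable at two different times. A policy $\pi$ maps states to actions, and $V^\pi(s)$ is its expected total reward from $s$. The optimal value functions are
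\[
V^*(s)=\max_\pi V^\pi(s),\qquad Q^*(s,a)=\mathbb{E}[R(s,a)]+V^*(P(s,a)),
\]
and both vanish at $\bot$. They are \emph{linear} in features $\psi(s),\psi(s,a)\in\R^d$ if a single vector $\theta\in\R^d$ satisfies $V^*(s)=\langle\theta,\psi(s)\rangle$ and $Q^*(s,a)=\langle\theta,\psi(s,a)\rangle$ for all $s$ and $a$.

\paragraph{Computational Problems.}
\sat{} asks whether a given 3-CNF formula with $v$ variables and $O(v)$ clauses has a satisfying assignment. Repeating literals if necessary, we let each clause have exactly three. An algorithm decides \sat{} with error probability $p$ if it always rejects unsatisfiable formulas and accepts satisfiable ones with probability at least $1-p$. The RL problem is the following.

\begin{center}
\begin{tabular}{@{}lp{0.78\textwidth}@{}}
\toprule
\multicolumn{2}{@{}l}{\textbf{Complexity problem}\quad \lrl}\\[3pt]
\textit{Oracle:} & An MDP with deterministic transitions, $3$ actions, horizon $H$ and at most $\exp(\poly(d))$ states, whose $V^*$ and $Q^*$ are linear in $d$-dimensional features $\psi$.\\
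\textit{Goal:} & Output a \emph{good} policy, meaning one with $V^\pi(s_0)>V^*(s_0)-1/8$.\\
\bottomrule
\end{tabular}
\end{center}

The algorithm knows the sets of states and actions. At unit cost it may evaluate $P$ or $\psi$, or draw a sample from $R$, at any state and action. It reports its policy as the sequence of actions taken from $s_0$.

\subsection{Exponential lower bound for \lrl}

Our only assumption is the one made in \cite{KLLMSW}.

\begin{definition}[rETH \cite{reth}]\label{def:reth}
For some constant $c_0\in(0,1]$, no randomized algorithm running in time $2^{c_0v}$ decides \sat{} on $v$ variables with error probability $1/3$.
\end{definition}

\begin{theorem}[Lower bound in dimension and horizon]\label{thm:main}
Assume rETH. For some constant $c>0$, no randomized algorithm running in time $2^{c\min(\sqrt d,\sqrt H)}$ solves \lrl{} with probability at least $9/10$. This holds even on instances with $d=H$.
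\end{theorem}

Since $H^{1/4}\polylog(H)=o(\sqrt H)$, this rules out time $\exp(\tilde O(\min(d^{1/4},H^{1/4})))$, which is the main theorem of \cite{KLLMSW} (Theorem 2.2 there). The same reduction covers larger dimensions.

\begin{theorem}[Lower bound in horizon]\label{thm:horizon}
Assume rETH, and let $d(H)$ be computable in time $\poly(H)$ with $H\le d(H)\le 2^{o(\sqrt H)}$. For some constant $c>0$, no randomized algorithm running in time $2^{c\sqrt H}$ solves \lrl{} with horizon $H$ and dimension $d(H)$ with probability at least $9/10$.
\end{theorem}

The second lower bound of \cite{KLLMSW} (Theorem 2.3 and Proposition 4.1 there) is $\exp(\sqrt H/\polylog(H))$, for quasi-polynomial dimension $d\ge H^{\log H}$. That paper asks whether polynomial dimension suffices, and Theorem~\ref{thm:horizon} shows that it does. The exponent $\sqrt H$ matches, up to logarithmic factors, the upper bound $\exp(\tilde O(\min(d,\sqrt H)))$ given there. We do not settle its other question, whether a lower bound $\exp(\Omega(d))$ holds for $H=\poly(d)$.

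\paragraph{Related Work.}
Our construction borrows from three papers. From \cite{KLLM} we take the move that flips a variable of a violated clause, familiar from local search for satisfiability \cite{Pap,Sch}. We also take from it the accounting by ``flips made plus distance to a solution'', the use of monomials in the solution as coordinates of $\theta$, and the idea of simulating the oracle approximately. Weisz, Szepesv\'ari and Gy\"orgy \cite{WSG} used a game played in rounds on the hypercube, with one quadratic factor per round in the reward, to prove a query lower bound $\exp(\Omega(\min(d^{1/4},\sqrt H)))$ for polynomially many actions. From \cite{KLLMSW} we take the division of a round into forced and optional flips. As in \cite{WSG,KLLMSW}, we charge each wrong variable to the first round in which it can still be corrected. The new ingredients are the two changes described in Section~\ref{sec:overview}. More recently, Karimi and Tan \cite{KT} proved hardness results under a different assumption, partial $q^\pi$-realizability; their reductions start from gap versions of \sat{}.

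\paragraph{Remainder of this paper.}
Section~\ref{sec:overview} explains the ideas. Section~\ref{sec:lower} contains the entire proof and uses no outside result.

\section{Proof Overview}\label{sec:overview}

The agent flips the variables of a formula in search of a solution. The rewards are defined in terms of one fixed solution $w^*$, and they must have three properties. The optimal value should be a polynomial of low degree in $w^*$, so that it is linear in few features. An agent that runs out of time should earn little, so that good policies find solutions. Finally, the expected reward of such an agent should be computable without $w^*$ up to an exponentially small error, so that a \sat{} algorithm can imitate the oracle.

\paragraph{Counting Repeated Flips.}
The agent has to be forced to make many flips in each round. In \cite{KLLMSW} a variable may be flipped only once per round. The game therefore needs a long supply of violated clauses on untouched variables, and this is why it needs the PCP theorem and bounded occurrences. We allow a variable to be flipped repeatedly and count every flip. One violated clause at a time is then enough, and one exists until the formula is solved. Each of our rounds forces $2v$ flips and then offers each variable once for an optional flip.

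\paragraph{Adding the Rounds.}
We add the contributions of the rounds instead of multiplying them. If round $i$ has $x$ flips, it contributes $2^{-i}g(x)$, where $g(x)=(1-x/(3v))^2$. The sum has degree two in $w^*$, and after $v$ rounds only a term of weight $2^{-v-1}$ still depends on $w^*$.

The one danger is that the agent could gain by postponing a necessary flip to the next round, whose weight is half as large. The forced flips prevent this. By the time postponing is possible, the current round already has $2v$ flips, while the next round is charged for at most $v$. The parabola $g$ is at least twice as steep on $[0,v]$ as on $[2v,3v]$, which makes up for the halved weight.

\section{Lower Bound Construction}\label{sec:lower}

Both theorems come from the following reduction.

\begin{proposition}\label{prop:main}
Let $v\ge2$ and $d,H\ge4v^2$. Suppose that an algorithm $\ARL$ solves \lrl{} with dimension $d$ and horizon $H$, with probability at least $9/10$, within $T\le 2^v/10$ steps. Then \sat{} on $v$ variables can be decided in time $T\cdot\poly(d,H)$ with error probability $1/5$.
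\end{proposition}

To deduce the theorems, take $c=c_0/4$ and $H=4v^2$, with $d=H$ or $d=d(H)$ respectively. An algorithm violating either theorem has $T=O(2^{c_0v/2})$, which is at most $2^v/10$ for large $v$. As $\poly(d,H)=2^{o(v)}$, the proposition decides \sat{} in time $2^{c_0v/2+o(v)}$, contrary to rETH.

\subsection{From 3-CNF formulas to 3-action MDPs}

Let $\varphi$ be a 3-CNF formula on $v$ variables.

\paragraph{State Action Transition.}
The agent plays a game with an assignment $w\in\{-1,1\}^v$, which starts at $(1,\dots,1)$. There are $v$ rounds, each with two stages.
\begin{itemize}
\item \emph{Stage I ($2v$ steps).} At each step, action $a\in\{1,2,3\}$ flips the $a$-th variable of the first clause violated by the current $w$.
\item \emph{Stage II ($v$ steps).} The variables $1,\dots,v$ are \emph{offered} in turn. Action $1$ flips the offered variable, and actions $2$ and $3$ keep its value.
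\end{itemize}
The states are $\bot$ and the strings of at most $3v^2$ actions. Each string records a play of the game, and $s_0$ is the empty string.

\paragraph{Termination Condition.}
The game stops as soon as $w$ satisfies $\varphi$, and the state is then called \emph{solved}. Any further letters in a string are ignored, so extensions of a solved state are unreachable copies of it. A state that completes round $v$ without being solved is \emph{exhausted}. Solved and exhausted states are \emph{terminal}, and every action takes them to $\bot$. From any other string $s$, action $a$ leads to the string $sa$. Trajectories thus have at most $3v^2+1\le H$ steps, and there are $\exp(O(d))$ states.

\paragraph{Rewards.}
Suppose that $\varphi$ is satisfiable, and fix any satisfying assignment $w^*$. We will not need rewards for unsatisfiable formulas.

\begin{definition}[Loads and Potential]\label{def:potential}
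At a state $s\neq\bot$ with assignment $w$, variable $j$ is \emph{wrong} if $w_j\ne w^*_j$, and \emph{right} otherwise. It is \emph{due in round $i$} if it has been offered exactly $i-1$ times so far. For $1\le i\le v+1$, the \emph{load} of round $i$ is
\[
N_i(s)=\#\{\text{flips made so far in round } i\}+\#\{\text{wrong variables due in round } i\}.
\]
The \emph{potential} of $s$ is
\[
F(s)=\sum_{i=1}^{v+1}2^{-i}\,g(N_i(s)),\qquad\text{where}\quad g(x)=\Bigl(1-\frac{x}{3v}\Bigr)^2 .
\]
\end{definition}

Round $v+1$ is never played, so it has no flips. Stage I contributes at most $2v$ flips to $N_i(s)$. Beyond these, each variable contributes at most $1$, since it stops being due in round $i$ once it is offered in that round. Hence
\begin{equation}\label{eq:range}
0\le N_i(s)\le 3v .
\end{equation}
On this range $g$ decreases from $1$ to $0$, so $F(s)\in[0,1]$.

At a terminal state $s$, every action yields the Bernoulli reward $\Ber(F(s))$. All other rewards are zero. We call the resulting MDP $M_\varphi$.

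\subsection{Linear Value Function}

We first show that the potential is the optimal value at every state.

\begin{lemma}\label{lem:value}
In $M_\varphi$, we have $V^*(s)=F(s)$ for all $s\ne\bot$.
\end{lemma}

\begin{proof}
This holds at terminal states by definition. By backward induction, it suffices to show that $F(s)=\max_aF(sa)$ for every nonterminal $s$. Suppose that the step taken from $s$ belongs to round $i$. During Stage I all variables are due in round $i$. In Stage II the offered variable is due in round $i$ before the step and in round $i+1$ after it. So only $N_i$ and $N_{i+1}$ can change, and they do so as follows.
\begin{center}
\begin{tabular}{@{}clcc@{}}
\toprule
Stage & Move & Change in $N_i$ & Change in $N_{i+1}$\\
\midrule
I & flip a wrong variable & $0$ & $0$\\
I & flip a right variable & $+2$ & $0$\\
II & flip a wrong variable, or keep a right one & $0$ & $0$\\
II & flip a right variable & $+1$ & $+1$\\
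II & keep a wrong variable & $-1$ & $+1$\\
\bottomrule
\end{tabular}
\end{center}

Some action leaves $F$ unchanged. In Stage II this is the third row. In Stage I the clause is violated by $w$ and satisfied by $w^*$, so it contains a wrong variable and the first row is available.

No action increases $F$. Since $g$ is decreasing on the range \eqref{eq:range}, only the last row needs an argument. There, Stage I of round $i$ is complete and round $i+1$ has no flips yet. So $N_i\in[2v,3v]$ and $N_{i+1}\in[0,v]$, both before and after the move. From $|g'(x)|=\frac{2}{3v}\bigl(1-\frac{x}{3v}\bigr)$ we get
\[
|g'|\le\frac{2}{9v}\ \text{ on }[2v,3v],\qquad |g'|\ge\frac{4}{9v}\ \text{ on }[0,v].
\]
Thus term $i$ of $F$ rises by at most $2^{-i}\cdot\frac{2}{9v}$, and term $i+1$ falls by at least $2^{-i-1}\cdot\frac{4}{9v}$. These two bounds are equal, so $F$ does not increase.
\end{proof}

Linearity follows because $F$ is quadratic in $w^*$.

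\begin{lemma}\label{lem:linear}
The functions $V^*$ and $Q^*$ of $M_\varphi$ are linear in $d$-dimensional features that can be computed from $\varphi$ in time $\poly(d)$, without knowing $w^*$.
\end{lemma}

\begin{proof}
The assignment $w$, the numbers of flips and the round in which each variable is due are determined by $\varphi$ and $s$. The indicator that variable $j$ is wrong equals $(1-w_jw^*_j)/2$. So, with $z=(1,w^*)\in\R^{v+1}$, we can write
\[
1-\frac{N_i(s)}{3v}=\langle z,u_i(s)\rangle
\]
for a rational vector $u_i(s)$ computable from $\varphi$ and $s$ in time $\poly(v)$. Put
\[
\theta=z\otimes z,\qquad \psi(s)=\sum_{i=1}^{v+1}2^{-i}\,u_i(s)\otimes u_i(s).
\]
Then $\langle\theta,\psi(s)\rangle=F(s)=V^*(s)$ by Lemma~\ref{lem:value}. If $s$ is nonterminal, then $Q^*(s,a)=V^*(sa)$ and we put $\psi(s,a)=\psi(sa)$. If $s$ is terminal, then $Q^*(s,a)=V^*(s)$ and we put $\psi(s,a)=\psi(s)$. All features at $\bot$ are zero. These vectors have $(v+1)^2\le d$ coordinates, and we pad them with zeros.
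\end{proof}

So $M_\varphi$ is an instance of \lrl{} with dimension $d$ and horizon $H$.

\subsection{RL algorithm to SAT algorithm}

The reduction rests on two facts about exhausted states: their reward is far from optimal, and it hardly depends on $w^*$.

\begin{lemma}\label{lem:exhausted}
Let $s$ be an exhausted state of $M_\varphi$.
\begin{enumerate}
\item[(i)] We have $F(s)<V^*(s_0)-1/8$. Consequently, every good policy reaches a solved state.
\item[(ii)] From $\varphi$ and $s$ alone, one can compute in time $\poly(v)$ a nonnegative integer multiple $\bar F(s)$ of $2^{-v-1}$ such that $0\le F(s)-\bar F(s)\le 2^{-v}$.
\end{enumerate}
\end{lemma}

\begin{proof}
At $s$ every variable is due in round $v+1$. So for $i\le v$ the load $N_i(s)$ is just the number of flips made in round $i$. It is at least $2v$ and does not depend on $w^*$.

(i) Since $g(2v)=1/9$ and $v\ge2$, we have $F(s)\le 1/9+2^{-v-1}<1/4$. At the start, $N_1(s_0)\le v$ and $N_2(s_0)=0$, so
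\[
V^*(s_0)=F(s_0)\ge\tfrac12\,g(v)+\tfrac14\,g(0)=\tfrac29+\tfrac14>\tfrac38 .
\]
The value of a policy is the potential of the terminal state it reaches, so a good policy cannot reach $s$.

(ii) Let $\bar F(s)$ be the sum of the first $v$ terms of $F(s)$, rounded down to a multiple of $2^{-v-1}$. Dropping the last term and rounding each lose at most $2^{-v-1}$.
\end{proof}

\paragraph{Algorithm.}
Given any formula $\varphi$, the algorithm $\ASAT$ runs $\ARL$ for at most $T$ steps and plays the part of the oracle. It answers transition queries by the rules of the game and feature queries as in Lemma~\ref{lem:linear}. It handles a reward query at a state $s$ as follows.
\begin{itemize}
\item If $s$ is solved, it halts and outputs YES.
\item If $s$ is exhausted, it returns a sample of $\Ber(\bar F(s))$, using $v+1$ fair coins.
\item Otherwise it returns $0$.
\end{itemize}
If $\ARL$ outputs a policy that reaches a solved state, $\ASAT$ outputs YES. In all remaining cases it outputs NO. None of these computations refers to $w^*$, and they are all defined whether or not $\varphi$ is satisfiable.

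\begin{proof}[Proof of Proposition~\ref{prop:main}]
The algorithm $\ASAT$ takes time $T\cdot\poly(d,H)$. It outputs YES only after finding a satisfying assignment, so it rejects every unsatisfiable formula.

Now let $\varphi$ be satisfiable. We couple the simulation with a true run of $\ARL$ on $M_\varphi$. The two runs share the internal coins of $\ARL$ and independent uniform numbers $U_1,\dots,U_T\in[0,1)$. If the $t$-th query asks for the reward at an exhausted state $s$, the true oracle returns $1$ exactly when $U_t<F(s)$, and the simulation returns $1$ exactly when $U_t<\bar F(s)$. The state $s$ is chosen independently of $U_t$, so by Lemma~\ref{lem:exhausted}(ii) the answers differ with probability at most $2^{-v}$. Every other query either gets the same answer in both runs or makes $\ASAT$ output YES.

By a union bound, except with probability $T2^{-v}\le1/10$, either $\ASAT$ outputs YES during the simulation or the two runs have the same output. Except with a further probability $1/10$, the true run outputs a good policy, which reaches a solved state by Lemma~\ref{lem:exhausted}(i). Hence $\ASAT$ outputs YES with probability at least $4/5$.
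\end{proof}

\end{document}
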